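\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf An Optimal Proximal Zeroth-Order Algorithm and the Cost of Linear Constraints in Nonconvex Nonsmooth Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize the sum of a smooth nonconvex function, available through noisy values, and an arbitrary closed convex function, available through its proximal operator, subject to $M$ linear equations in $N$ variables. Let $L$ be the smoothness constant, $\Delta$ the initial gap, and $\epsilon$ and $\delta$ the stationarity and feasibility tolerances. We give an algorithm that uses
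$O(\min\{M,N-M\}\,[L\Delta/\epsilon^2+\log(1+\epsilon/(L\delta))])$
proximal calls and the same order of function values as in the unconstrained case. It needs no constraint qualification, bounded domain or bounded multipliers. For small $\delta$ and large $N$ we prove a matching lower bound for all deterministic algorithms, with arbitrary proximal stepsizes. In that regime the proximal complexity is $\Theta(M[L\Delta/\epsilon^2+\log(\epsilon/(L\delta))])$, with absolute constants.
\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{problem}
\min_{x\in X}\ f(x)+h(x),\qquad\text{s.t. } Ax=b .
\end{equation}
Here $f:\R^N\to\R$ has an $L$-Lipschitz gradient and may be nonconvex, $g:=h+\iota_X$ is proper, closed and convex, and $A\in\R^{M\times N}$ has rank $M$, with $1\le M<N$. A typical instance is consensus among agents who have their own regularizers and constraint sets.

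The data $A,b$ are known, and $f$ is observed through noisy values. The function $g$ is observed through a \emph{proximal oracle}, which takes any $z\in\R^N$ and $\beta>0$ and returns $x=\prox_g^\beta(z)$ and $g(x)$. Orthonormalizing the rows of $A$ takes no oracle calls, so we assume $AA^T=I_M$. For a general $A$, our upper bounds hold with $\delta/\norm A$ in place of $\delta$. A pair $(x,\lambda)$ is \emph{$(\epsilon,\delta)$-stationary} if
\[
\Psi(x,\lambda):=\dist\big(0,\nabla f(x)+\partial g(x)+A^T\lambda\big)\le\epsilon,
\qquad \norm{Ax-b}\le\delta .
\]
Without the equations, the proximal gradient method needs $O(T)$ steps, where
\[
T:=L\Delta/\epsilon^2
\]
and $\Delta$ bounds the initial gap. We ask whether this rate survives the equations for every $g$, and how many proximal calls they cost.

\subsection{Related Work}
Kazemi and Wang \cite{KW} proposed a zeroth-order version of the perturbed primal-dual method of Hajinezhad and Hong \cite{HH}. Their goal was exact stationarity for \eqref{problem}, with squared residuals of order $1/R$ after $R$ iterations. Their bound does not give this rate. Its feasibility part needs a dual perturbation $\gamma=O(1/R)$, and the constant $V$ in its leading term $V/R$ is at least $4/(3\gamma)$.

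Among first-order methods, with $\delta=\epsilon$, quadratic penalties give $O(\epsilon^{-3})$ \cite{KMM}, and $\tilde O(\epsilon^{-5/2})$ is possible under Slater's condition \cite{LX}. Zhang and Luo \cite{ZL} obtain $O(\epsilon^{-2})$ when $g$ is the indicator of a polyhedron, with a constant governed by a Hoffman bound. The work closest to our algorithm is that of Xu \cite{Xu}. He solves the dual of each subproblem by cutting planes, and for a fixed number of constraints comes within a polylogarithmic factor of the unconstrained complexity. This uses a bounded domain and a regularity condition. Zuo et al.\ \cite{ZLLX} use a dual cutting-plane solver under a local non-singularity condition. Fomin and Gasnikov \cite{FG} avoid accurate inner solves in convex-concave problems with one small block.

As for lower bounds, Hamaguchi, Marumo and Takeda \cite{HMT} show that deterministic methods need $\Omega(T)$ proximal calls when there are no equations, even if $f$ is a known quadratic. The bounds in \cite{OX,LLX} concern methods that use $A$ only through matrix-vector products, and do not apply when $A$ is known and computation is free. The classical bound $\Omega(M\log(1/\delta))$ in dimension $M$ \cite{NY} is for subgradient oracles. A proximal call is stronger, since it minimizes over the whole space. For function values, Xia and Yuan \cite{XY} prove lower bounds matching the dependence on $N$ and $\epsilon$ of the unconstrained rates in \cite{GL}.

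\subsection{Contributions and Paper Organization}
Put $m:=\min\{M,N-M\}$. Section \ref{sec:alg} presents an algorithm that keeps one cutting-plane model for its whole main loop, halving and lowering the model at each step. Section \ref{sec:conv} shows that it needs
\[
O\Big(NT\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\Big)\ \text{function values and }
O\Big(m\Big[T+\log\Big(1+\frac{\epsilon}{L\delta}\Big)\Big]\Big)\ \text{proximal calls},
\]
where $\sigma$ is the noise level. The rate sought in \cite{KW} therefore holds for every $g$, even with a constraint violation exponentially small in $T$. Since $m\le N$, the proximal calls then cost no more than the function values that a zeroth-order method needs anyway.

Section \ref{sec:lower} proves that both terms in the number of proximal calls are optimal, including their factor $M$. The main tool is a construction in which a proximal call, with any stepsize, reveals only one new piece of a dual function on $\R^M$. We know of no earlier lower bound for \eqref{problem} with known $A$ that grows with $M$.

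The lower bound covers deterministic algorithms, large $N$, and $\delta\le\epsilon/(6000LM^2)$. All our results count oracle calls, not arithmetic operations.

\subsection{Notation}
Unmarked norms are Euclidean. The indicator $\iota_X$ equals $0$ on $X$ and $+\infty$ elsewhere, and $\prox_g^\beta(z):=\operatorname{argmin}_x\{g(x)+\frac\beta2\norm{x-z}^2\}$. We write $F:=f+g$ and $\mathcal V:=\{x:Ax=b\}$, so that $\dist(x,\mathcal V)=\norm{Ax-b}$. The symbols $O,\Omega,\Theta$ hide absolute constants in all our results.

\section{Algorithm Development}\label{sec:alg}
A zeroth-order query returns $\mathcal F(x,\xi)$, and one sample $\xi$ can be evaluated at two points. We estimate $\nabla f(x)$ by coordinate differences. For each $i\le N$ and $j\le J$, independently draw $\xi$ and a point $y$ uniform in $x+[-\mu,\mu]^N$. Let $y^\pm$ be $y$ with its $i$th entry replaced by $x_i\pm\mu$, and set
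\begin{equation}\label{estimator}
D_{ij}:=\frac{\mathcal F(y^+,\xi)-\mathcal F(y^-,\xi)}{2\mu},\qquad
G_i(x):=\frac1J\sum_{j=1}^JD_{ij}.
\end{equation}
In the \emph{noiseless case} $\mathcal F=f$, we take $J=1$ and $y=x$.

The outer iteration approximates the proximal gradient method for
$F_\gamma:=F+\frac1{2\gamma}\norm{A\cdot-b}^2$, with a very small $\gamma>0$. For $z\in\R^N$ define
\[
q_z(x):=g(x)+L\norm{x-z}^2,\qquad p_z(x):=q_z(x)+\frac1{2\gamma}\norm{Ax-b}^2,\qquad
\hat x(z):=\operatorname{argmin}p_z .
\]
We approximate $\hat x(z)$ by minimizing a function $\varphi_z$ on $\R^m$. If $m=M$, we use the \emph{dual form}
\begin{equation}\label{dualform}
\varphi_z(\omega):=\frac\gamma2\norm\omega^2-\min_x\big\{q_z(x)+\ip{\omega}{Ax-b}\big\}.
\end{equation}
Otherwise, let the columns of $Z$ be an orthonormal basis of $\ker A$, let $x_{\mathcal V}$ be the projection of the initial point $x^0$ onto $\mathcal V$, and use the \emph{primal form}
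\begin{equation}\label{primalform}
\varphi_z(\omega):=\min_x\Big\{q_z(x)+\frac1{2\gamma}\norm{x-x_{\mathcal V}-Z\omega}^2\Big\}.
\end{equation}
Write $x_z(\omega)$ for the inner minimizer. The associated multiplier $\lambda_z(\omega)$ is $\omega$ in the dual form and $(Ax_z(\omega)-b)/\gamma$ in the primal form. The respective gradients are
\[
\gamma\omega-(Ax_z(\omega)-b)\qquad\text{and}\qquad
\gamma^{-1}Z^T(x_{\mathcal V}+Z\omega-x_z(\omega)).
\]
After completing the square, one proximal call gives $x_z(\omega)$, $\varphi_z(\omega)$ and $\nabla\varphi_z(\omega)$. Put
\[
\Gamma_z:=\varphi_z-\min\varphi_z,\qquad \kappa:=1+\frac1{2L\gamma},
\]
and let $\alpha:=\gamma$ in the dual form and $\alpha:=1/(\gamma\kappa)$ in the primal form.

A gradient step of length $\rho$ on \eqref{dualform} is the perturbed update $\lambda\leftarrow(1-\rho\gamma)\lambda+\rho(Ax-b)$ of \cite{HH,KW}. Algorithm \ref{alg:track} replaces it by cuts. For a convex model $\ell$ on $\R^m$, it works with the body
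\[
\mathcal K(\ell):=\{(\omega,u)\in\R^{m+1}:\ \ell(\omega)\le u\le0\}.
\]

\begin{algorithm}[ht]
\caption{Cutting planes with forgetting}\label{alg:track}
\begin{algorithmic}[1]
\REQUIRE tolerance $\eta>0$, start $\omega$, and points $z^0,z^1,\dots$ arriving one at a time
\FOR{$r=0,1,\dots$}
\STATE Put $\varphi:=\varphi_{z^r}$, query $\omega$, and set $U\leftarrow\varphi(\omega)$.
\STATE If $r=0$, set $\ell\leftarrow\ip{\nabla\varphi(\omega)}{\cdot-\omega}+\frac\alpha2\norm{\cdot-\omega}^2-2\eta$.\label{st:init}
\STATE If $r>0$, set $\ell\leftarrow\frac12\ell-2\eta-3L\norm{z^r-z^{r-1}}^2$.\label{st:forget}
\LOOP
\STATE Let $(\omega_c,u_c)$ be the centroid of $\mathcal K(\ell)$. Query $\omega_c$. If $\varphi(\omega_c)<U$, set $\omega\leftarrow\omega_c$.
\STATE Put $U^+:=\varphi(\omega)$ and $\ell^+:=\max\{\ell+U,\ \varphi(\omega_c)+\ip{\nabla\varphi(\omega_c)}{\cdot-\omega_c}\}-U^+$.
\STATE If $\min\ell^+\ge-\eta$, report $\omega$ and $x_{z^r}(\omega)$ and leave the loop, keeping $\ell$ unchanged.\label{st:stop}
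\STATE Set $(\ell,U)\leftarrow(\ell^+,U^+)$.\label{st:accept}
\ENDLOOP
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Proximal zeroth-order cutting-plane algorithm}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $x^0,L,\Delta,\sigma,\epsilon,\delta$
\STATE Set $R=\lceil625T\rceil$, $\nu=\sqrt{L\Delta/R}$, $\eta=\Delta/(4R)$, $\gamma=\delta^2/(64\Delta)$, $\mu=\nu/(L\sqrt N)$ and $J=\max\{1,\lceil\sigma^2/\nu^2\rceil\}$.
\STATE Start Algorithm \ref{alg:track} from $\omega=0$ with tolerance $\eta$.
\FOR{$r=0,\dots,R-1$}
\STATE Compute $G^r=G(x^r)$ by \eqref{estimator} and put $z^r=x^r-G^r/(2L)$.
\STATE Pass $z^r$ to Algorithm \ref{alg:track}, and call its report $(\omega^r,x^{r+1})$.
\ENDFOR
\STATE Draw $a$ uniformly from $\{0,\dots,R-1\}$. In the noiseless case, let $a$ minimize $\norm{x^{a+1}-x^a}$ instead.
\STATE Run a new copy of Algorithm \ref{alg:track} on $z^a$ alone, from $\omega^a$ with tolerance $\eta/\kappa$, obtaining $\omega$.
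\ENSURE $(x,\lambda)=(x_{z^a}(\omega),\lambda_{z^a}(\omega))$
\end{algorithmic}
\end{algorithm}

The inner loop is the center-of-gravity method \cite{Levin,Newman} applied to an epigraph. Step \ref{st:forget} carries the old cuts over to the next subproblem. It is similar in spirit to the tracking of slowly changing log-concave measures in \cite{NR}. Centroids are used only to remove a fixed fraction of the volume, which sampled approximate centroids also do \cite{BV}.

For consensus among $n\ge2$ agents in $\R^d$ we have $m=d$, whatever $n$ is. A proximal call is then one round of local proximal steps collected by a coordinator.

We make the following assumptions.
\begin{itemize}
\item[A1.] $\mathcal F(\cdot,\xi)$ is continuously differentiable and $\E\mathcal F(x,\xi)=f(x)$.
\item[A2.] $\E\norm{\nabla\mathcal F(x,\xi)-\nabla f(x)}^2\le\sigma^2$ for all $x$.
\item[A3.] Some $\bar x\in\mathcal V$ satisfies $F(\bar x)-\inf_{\R^N}F+L\norm{\bar x-x^0}^2\le\Delta$.
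\end{itemize}
The point $\bar x$ need not be known. For feasible $x^0$, one can take $\bar x=x^0$ and let $\Delta$ be the usual initial gap. The gradient of $f$ need not be bounded.

\begin{lemma}\label{lem:grad}
Under A1 and A2, $\E\norm{G(x)-\nabla f(x)}^2\le NL^2\mu^2+\sigma^2/J\le2\nu^2$.
\end{lemma}
\begin{proof}
Write $D_{ij}-\partial_if(x)=B_{ij}+W_{ij}$, where $W_{ij}$ is the difference quotient of $\mathcal F(\cdot,\xi)-f$. A difference quotient is the average of the $i$th partial derivative over $y_i$. Jensen's inequality therefore gives
\[
\sum_i\E B_{ij}^2\le\E\norm{\nabla f(y)-\nabla f(x)}^2\le NL^2\mu^2,\qquad
\sum_i\E W_{ij}^2\le\sigma^2 .
\]
Given all the points $y$, the $B_{ij}$ are constants and the $W_{ij}$ are independent and centered. The claim follows. In the noiseless case each coordinate has error at most $L\mu/2$.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}
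The minimizer of $\varphi_z$ can be very sensitive to $z$ when $\gamma$ is small. The analysis rests on part (iii) of the next lemma: the square root of the gap is stable, uniformly in $\gamma$ and $g$.

\begin{lemma}\label{lem:phi}
In both forms the following hold.
\begin{itemize}
\item[(i)] $\varphi_z$ is $\alpha$-strongly convex and $\kappa\alpha$-smooth.
\item[(ii)] $L\norm{x_z(\omega)-\hat x(z)}^2\le\Gamma_z(\omega)$.
\item[(iii)] $|\sqrt{\Gamma_{z'}(\omega)}-\sqrt{\Gamma_z(\omega)}|\le\sqrt L\,\norm{z'-z}$.
\item[(iv)] If $\Gamma_z(\omega)\le\eta/\kappa$, then $x=x_z(\omega)$ and $\lambda=\lambda_z(\omega)$ satisfy $\ip{\lambda}{Ax-b}\ge-\eta/2$, and $2L(z-x)-A^T\lambda+e\in\partial g(x)$ for some $e$ with $\norm e^2\le4L\eta$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The conjugate $q_z^*$ is $1/(2L)$-smooth, and $\gamma+1/(2L)=\gamma\kappa$. The dual form equals $q_z^*(-A^T\omega)+\ip\omega b+\frac\gamma2\norm\omega^2$. The primal form is the restriction to $\mathcal V$ of the conjugate of $q_z^*+\frac\gamma2\norm\cdot^2$. Both claims follow.

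(ii) Abbreviate $x=x_z(\omega)$ and $\hat x=\hat x(z)$. In the primal form, $\min\varphi_z=\min p_z$ and
\[
\varphi_z(\omega)\ge p_z(x)\ge\min p_z+L\norm{x-\hat x}^2 .
\]
In the dual form,
\[
\min p_z\ge q_z(\hat x)+\ip{\omega}{A\hat x-b}-\tfrac\gamma2\norm\omega^2\ge-\varphi_z(\omega)+L\norm{x-\hat x}^2 .
\]
At the minimizer of $\varphi_z$ we have $\gamma\omega=Ax-b$, so $-\varphi_z(\omega)=p_z(x)\ge\min p_z$ there. Hence $\min\varphi_z=-\min p_z$, and (ii) follows.

(iii) As functions of $z$, both $\min p_z$ and the inner minimum in \eqref{dualform} or \eqref{primalform} are Moreau envelopes. Their gradients are $2L(z-\hat x)$ and $2L(z-x)$. By (ii),
\[
\norm{\nabla_z\Gamma_z(\omega)}=2L\norm{x-\hat x}\le2\sqrt{L\Gamma_z(\omega)} .
\]
Thus $z\mapsto\sqrt{\Gamma_z(\omega)+c}$ is $\sqrt L$-Lipschitz for every $c>0$. Let $c\to0$.

(iv) By (i), $\norm{\nabla\varphi_z(\omega)}^2\le2\kappa\alpha\Gamma_z(\omega)\le2\alpha\eta$. In the dual form, optimality of $x$ gives the inclusion with $e=0$, and
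\[
\ip\lambda{Ax-b}=\gamma\norm\lambda^2-\ip\lambda{\nabla\varphi_z(\omega)}\ge-\frac{\norm{\nabla\varphi_z(\omega)}^2}{4\gamma}\ge-\frac\eta2 .
\]
In the primal form, $\ip\lambda{Ax-b}\ge0$. Since $A^TA+ZZ^T=I_N$, optimality of $x$ gives the inclusion with $e=Z\nabla\varphi_z(\omega)$. Finally, $\alpha=1/(\gamma\kappa)\le2L$.
\end{proof}

We next bound the cost of Algorithm \ref{alg:track}. The bound holds for every input sequence, including an adaptively chosen one.

\begin{lemma}\label{lem:track}
Every report of Algorithm \ref{alg:track} satisfies $\Gamma_{z^r}(\omega)\le\eta$. Let $\Gamma_0$ be the value of $\Gamma_{z^0}$ at the starting point, and put $s_r^2:=L\norm{z^r-z^{r-1}}^2$. The first $k$ inputs take at most
\[
2k+3(m+1)\Big[\log\Big(8\kappa\Big(2+\frac{\kappa\Gamma_0}{\eta}\Big)\Big)+\sum_{r=1}^{k-1}\log\Big(5+\frac{6s_r^2}\eta\Big)\Big]
\]
proximal calls.
\end{lemma}
\begin{proof}
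We claim that after each of Steps \ref{st:init}, \ref{st:forget} and \ref{st:accept},
\begin{equation}\label{invariant}
\ell\le\varphi-U\le\Gamma_{z^r},\qquad \min\ell<-\eta .
\end{equation}
The middle inequality holds because $U$ is a value of $\varphi$. Step \ref{st:init} establishes the others by strong convexity. Step \ref{st:accept} preserves them by convexity and by the test in Step \ref{st:stop}. When that test succeeds, $\ell^+\le\varphi-U^+$ gives $\Gamma_{z^r}(\omega)\le\eta$.

At Step \ref{st:forget}, Lemma \ref{lem:phi}(iii) gives $\Gamma_{z^r}\ge\frac12\Gamma_{z^{r-1}}-s_r^2$ everywhere. It also gives $\Gamma_{z^r}(\omega)\le2\eta+2s_r^2$ at the last report $\omega$. With $\ell$ denoting the old model,
\[
\varphi-U=\Gamma_{z^r}-\Gamma_{z^r}(\omega)\ge\tfrac12\ell-2\eta-3s_r^2 .
\]
The right side is the new model, and its minimum is below $-\eta$. This proves \eqref{invariant}.

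Every model is convex and coercive. Let $W(\ell)$ be the volume of $\mathcal K(\ell)$, and let $b_m$ be the volume of the unit ball in $\R^m$. We need four estimates.

\emph{Start.} The first model is a paraboloid whose minimum is at least $-D_0$, where $D_0:=2\eta+\kappa\Gamma_0$. Hence $W\le D_0b_m(2D_0/\alpha)^{m/2}$.

\emph{Cuts.} Shift $\mathcal K(\ell^+)$ down by $U-U^+$. The result lies in $\mathcal K(\ell)$ and in both half-spaces
\[
u\le\varphi(\omega_c)-U,\qquad u\ge\varphi(\omega_c)-U+\ip{\nabla\varphi(\omega_c)}{\omega-\omega_c}.
\]
The centroid $(\omega_c,u_c)$ cannot be interior to both. By Gr\"unbaum's theorem \cite{Gr}, a half-space whose interior misses the centroid of a convex body contains at most a fraction $1-1/\mathrm e$ of its volume. So $W(\ell^+)\le(1-1/\mathrm e)W(\ell)\le \mathrm e^{-1/3}W(\ell)$.

\emph{Forgetting.} Let $\omega_1$ minimize $\ell$, and put $D=-\ell(\omega_1)>\eta$ and $c=4\eta+6s_r^2$. Contract the set $\{\ell\le u\le c\}$ toward $(\omega_1,-D)$ by the factor $D/(D+c)$. By convexity the image lies in $\mathcal K(\ell)$. The new model is $(\ell-c)/2$, so Step \ref{st:forget} multiplies $W$ by at most $(5+6s_r^2/\eta)^{m+1}$.

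\emph{Lower bound.} On the ball of radius $\sqrt{\eta/(\kappa\alpha)}$ around the minimizer of $\varphi$, smoothness and \eqref{invariant} give $\ell\le\eta/2$. Thus $\ell\le-\eta/4$ at all midpoints between this ball and $\omega_1$. Every stored model therefore has $W\ge\frac\eta4b_m(\eta/(4\kappa\alpha))^{m/2}$.

The ratio of the first estimate to the last is at most $(8\kappa D_0/\eta)^{m+1}$. Taking logarithms bounds the number of executions of Step \ref{st:accept} by the second term in the statement. In particular, every loop ends. Each input uses two further calls.
\end{proof}

The iterates $x^r$ can have very large penalized values. We therefore analyze the exact points $\hat x^0:=\bar x$ and $\hat x^{r+1}:=\hat x(z^r)$.

\begin{lemma}\label{lem:primal}
Under A1--A3, Algorithm \ref{alg:main} satisfies
\begin{gather*}
\E\sum_{r=0}^{R-1}L\norm{x^{r+1}-x^r}^2\le38\Delta,\qquad \E\sum_{r=1}^{R-1}s_r^2\le122\Delta,\\
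\E\max_{r\le R}\norm{A\hat x^r-b}^2\le30\gamma\Delta,\qquad \E\,\Gamma_{z^0}(0)\le15\kappa\Delta .
\end{gather*}
\end{lemma}
\begin{proof}
By A3 and Lemmas \ref{lem:phi}(ii) and \ref{lem:track},
\begin{equation}\label{shadow}
\sum_{r=0}^RL\norm{x^r-\hat x^r}^2\le\Delta+R\eta=\tfrac54\Delta .
\end{equation}
Define $E^r$ by $z^r=\hat x^r-(\nabla f(\hat x^r)+E^r)/(2L)$. Then
\[
\norm{E^r}\le\norm{G^r-\nabla f(x^r)}+3L\norm{x^r-\hat x^r}.
\]
By Lemma \ref{lem:grad} and \eqref{shadow}, the sum $S:=\sum_{r<R}\norm{E^r}^2$ has $\E S\le27L\Delta$.

Put $d^r=\hat x^{r+1}-\hat x^r$. The vector $-\nabla f(\hat x^r)-E^r-2Ld^r$ is a subgradient of the convex function $F_\gamma-f$ at $\hat x^{r+1}$. Together with smoothness of $f$, this gives
\[
F_\gamma(\hat x^{r+1})-F_\gamma(\hat x^r)\le-\ip{E^r}{d^r}-\tfrac32L\norm{d^r}^2\le\frac{\norm{E^r}^2}{2L}-L\norm{d^r}^2 .
\]
Since $F_\gamma(\bar x)=F(\bar x)$, summation shows that for all $k\le R$,
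\[
\sum_{r<k}L\norm{d^r}^2+\frac1{2\gamma}\norm{A\hat x^k-b}^2\le\Delta+\frac S{2L}.
\]
The right side has mean at most $15\Delta$, which proves the third claim. The first follows from \eqref{shadow} and Minkowski's inequality, because $(\sqrt{15}+\sqrt5)^2<38$. For the second, use
\[
\norm{z^{r+1}-z^r}\le\tfrac32\norm{d^r}+\frac{\norm{E^r}+\norm{E^{r+1}}}{2L}
\]
and $(\frac32\sqrt{15}+\sqrt{27})^2<122$.

For the last claim, smoothness gives, for every $x$,
\[
q_{z^0}(x)-q_{z^0}(\bar x)\ge F(x)-F(\bar x)+\ip{E^0}{x-\bar x}+\tfrac L2\norm{x-\bar x}^2\ge-\Delta-\frac S{2L}.
\]
In the dual form, $\Gamma_{z^0}(0)=\min p_{z^0}-\min q_{z^0}\le q_{z^0}(\bar x)-\min q_{z^0}$. In the primal form, the same upper bound holds after adding $\norm{\bar x-x_{\mathcal V}}^2/(2\gamma)\le(\kappa-1)\Delta$. In both cases $\Gamma_{z^0}(0)\le\kappa\Delta+S/(2L)$.
\end{proof}

\begin{theorem}\label{thm:upper}
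Assume A1--A3, $T\ge1$ and $\delta>0$. The output of Algorithm \ref{alg:main} satisfies
\[
\E\,\Psi(x,\lambda)^2\le\epsilon^2,\qquad \E\norm{Ax-b}^2\le\delta^2,\qquad \ip\lambda{Ax-b}\ge-\epsilon^2/L .
\]
The algorithm uses $O(NT(1+\sigma^2/\epsilon^2))$ function values. Its expected number of proximal calls is
\[
O\Big(m\Big[T+\log\Big(1+\frac\epsilon{L\delta}\Big)\Big]\Big).
\]
In the noiseless case the algorithm is deterministic, and these bounds hold without expectations.
\end{theorem}
\begin{proof}
Both $x$ and $x^{a+1}$ lie within $\sqrt{\eta/L}=\nu/(2L)$ of $\hat x^{a+1}$. Since $4L\eta=\nu^2$, Lemma \ref{lem:phi}(iv) gives
\begin{align*}
\Psi(x,\lambda)&\le\norm{\nabla f(x)-G^a+2L(x^a-x)}+\nu\\
&\le3L\norm{x^{a+1}-x^a}+\norm{G^a-\nabla f(x^a)}+4\nu .
\end{align*}
By Lemmas \ref{lem:grad} and \ref{lem:primal}, the root mean square of the right side is at most $(3\sqrt{38}+\sqrt2+4)\nu\le25\nu\le\epsilon$. In the noiseless case the same calculation applies, because the smallest squared step is at most the average.

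Next, $\norm{x-\hat x^{a+1}}^2\le\eta/(L\kappa)\le2\gamma\eta$. Hence $\E\norm{Ax-b}^2\le60\gamma\Delta+4\gamma\eta\le\delta^2$. The third inequality follows from Lemma \ref{lem:phi}(iv).

There are $2NJR$ function values. Since $R\eta=\Delta/4$, Jensen's inequality and Lemma \ref{lem:primal} give
\[
\E\sum_r\log(5+6s_r^2/\eta)\le R\log(5+24\cdot122)=O(R).
\]
By Lemmas \ref{lem:track} and \ref{lem:primal}, the main loop takes $O(m[R+\log(\kappa R)])$ calls in expectation. The final run starts with gap at most $\eta$ and takes $O(m\log(2\kappa))$ calls. Substituting $\kappa=1+32T(\epsilon/(L\delta))^2$ completes the proof.
\end{proof}

The third inequality of the theorem yields exact stationarity in the limit, even if the multipliers diverge.

\begin{corollary}
In the noiseless case, let $x^*$ be a limit point of outputs obtained with $\epsilon,\delta\to0$. Then $x^*$ is feasible and $0\in\nabla f(x^*)+\partial(g+\iota_{\mathcal V})(x^*)$.
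\end{corollary}
\begin{proof}
Clearly $Ax^*=b$. For every $y\in\mathcal V$, convexity of $g$ gives
\[
\ip{\nabla f(x)}{y-x}+g(y)-g(x)\ge-\epsilon\norm{y-x}+\ip\lambda{Ax-b}\ge-\epsilon\norm{y-x}-\epsilon^2/L .
\]
Pass to the limit using lower semicontinuity of $g$. The choice $y=\bar x$ shows that $g(x^*)$ is finite.
\end{proof}

\section{Lower Bound Results}\label{sec:lower}
In this section the algorithm knows $f$ completely. It may compute without limit and may call the proximal oracle with any $z$ and $\beta$.

\begin{theorem}\label{thm:lower}
Let $T\ge2560$, $M\ge1$ and $\delta\le\epsilon/(6000LM^2)$. Put
\[
K:=\max\Big\{\Big\lfloor\frac T{2560}\Big\rfloor,\ \Big\lfloor\frac1{24}\log_2\frac{\epsilon}{LM^2\delta}\Big\rfloor\Big\},
\]
and let $N\ge6KM$. Every deterministic algorithm with at most $KM$ proximal calls fails to find an $(\epsilon,\delta)$-stationary pair on some instance satisfying A3. The instance has $A=[\,0\ \ I_M\,]$, $b=0$, a feasible $x^0$, a polyhedral $g$, and an $f$ that is a concave quadratic or zero.
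\end{theorem}

We use the cube adversary of \cite{NY} and hidden orthogonal directions as in \cite{WS,CDHS}. As in \cite{HMT}, rotation invariance lets us disclose $f$. The new ingredient is the following construction, which makes the cube adversary work against a proximal oracle.

\subsection{Chains}
A \emph{chain} consists of scales $\zeta_1,\dots,\zeta_n\ge\zeta>0$, a margin $\tau>0$, a set of \emph{gates} in $\{0,\dots,n-1\}$, and \emph{prices} $P_0,\dots,P_n$. Each price is a concave, piecewise linear, $1$-Lipschitz function on $\mathcal C:=[-1,1]^M$. For $u\in\R^n$ put
\[
y_0=1,\qquad y_i=u_i/\zeta_i\ \ (1\le i\le n),\qquad y_{n+1}=0,\qquad \pi_i=y_i-y_{i+1}\ \ (0\le i\le n).
\]
Let $Y$ be the polytope on which all $\pi_i\ge0$, and $\pi_i\le\frac12$ at every gate. On $Y$, the vector $\pi$ spreads a unit mass over the indices, and $y_i$ is the mass at or beyond $i$. With $\theta:=\tau\zeta/16$, define
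\begin{equation}\label{chain}
\bar g(u,w):=\max_{\lambda\in\mathcal C}\Big\{\sum_{i=0}^n\pi_iP_i(\lambda)-\frac{\ip\lambda w}\theta\Big\}+\iota_Y(u),\qquad w\in\R^M .
\end{equation}
This function is convex and polyhedral. The linear constraint will be $w=0$.

Fix a query $z=(z_u,z_w)$ and $\beta>0$. For $x=(u,w)$, let $\mathcal L(x,\lambda)$ be the expression in braces plus $\frac\beta2\norm{x-z}^2$. If $k$ is not a gate, the set
\[
X_k:=\{(u,w):u\in Y,\ u_i=0\text{ for }i>k\}
\]
is nonempty. On $X_k\times\mathcal C$, the function $\mathcal L$ is strongly convex in $x$ and concave in $\lambda$, so it has a saddle point $(x^{(k)},\lambda^{(k)})$. The point $x^{(k)}$ is the minimizer of $Q:=\bar g+\frac\beta2\norm{\cdot-z}^2$ on $X_k$. Optimality in $w$ gives
\begin{equation}\label{mult}
\lambda^{(k)}=\theta\beta(w^{(k)}-z_w).
\end{equation}
This pair does not depend on the prices after $P_k$.

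\begin{lemma}\label{lem:chain}
Suppose that $k$ and $k+1$ are not gates, $|P_{k+1}-P_k|\le4$ on $\mathcal C$, and $(z_u)_i=0$ for $i>k$. If
\begin{equation}\label{dominate}
P_i(\lambda^{(k)})\ge P_{k+1}(\lambda^{(k)})+\tau\qquad\text{for all }i>k+1,
\end{equation}
then $\prox^\beta_{\bar g}(z)=x^{(k+1)}$.
\end{lemma}
\begin{proof}
Put $D=\norm{x^{(k+1)}-x^{(k)}}$. Setting $u_{k+1}$ to zero in $x^{(k+1)}$ moves a mass of at most $D/\zeta$ from $k+1$ to $k$. The new point lies in $X_k$. Its quadratic term is no larger, and $\bar g$ has increased by at most $4D/\zeta$. By strong convexity on $X_{k+1}$,
\[
\tfrac\beta2D^2\le Q(x^{(k)})-Q(x^{(k+1)})\le4D/\zeta .
\]
So $\beta D\le8/\zeta$, and \eqref{mult} gives $\norm{\lambda^{(k+1)}-\lambda^{(k)}}\le8\theta/\zeta=\tau/2$. This bound does not involve $\beta$. By \eqref{dominate} and the Lipschitz property,
\[
P_i(\lambda^{(k+1)})\ge P_{k+1}(\lambda^{(k+1)})\qquad(i>k+1).
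\]

Now take any $x\in Y\times\R^M$, and obtain $\tilde x$ by setting $u_i=0$ for $i>k+1$. This moves all later mass to $k+1$, so $\tilde x\in X_{k+1}$. Neither the price term at $\lambda^{(k+1)}$ nor the quadratic term increases. Therefore
\[
Q(x)\ge\mathcal L(x,\lambda^{(k+1)})\ge\mathcal L(\tilde x,\lambda^{(k+1)})\ge\mathcal L(x^{(k+1)},\lambda^{(k+1)})=Q(x^{(k+1)}).\qedhere
\]
\end{proof}

\subsection{The Resisting Oracle}
We use \emph{families} of chains with $KM$ \emph{free} indices in $\{1,\dots,n-1\}$, grouped in order into blocks $j=0,\dots,K-1$ of size $M$. A member of the family is specified by two choices for each block:
\begin{itemize}
\item a sign vector $s^j\in\{\pm1\}^M$;
\item a bijection $i\mapsto p(i)$ from the free indices of the block to $\{1,\dots,M\}$.
\end{itemize}
Block $j$ has a center $o^j$ determined by $s^0,\dots,s^{j-1}$. The price at a free index $i$ of this block is determined by $i$, $o^j$ and the affine function
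\[
a_i(\lambda):=s^j_{p(i)}\big(\lambda_{p(i)}-o^j_{p(i)}\big).
\]
All other data are the same for all members.

Call the family \emph{admissible} if the following hold for every member and every free index $i$.
\begin{itemize}
\item[(a)] Neither $i-1$ nor $i$ is a gate, and $|P_i-P_{i-1}|\le4$ on $\mathcal C$.
\item[(b)] Let $\lambda\in\mathcal C$ satisfy $a_i(\lambda)\le0$ and $a_i(\lambda)\le a_{i'}(\lambda)$ for all later free $i'$ of the same block. Then $P_{i'}(\lambda)\ge P_i(\lambda)+\tau$ for every $i'>i$.
\end{itemize}
Given orthonormal $v_1,\dots,v_n\in\R^{N-M}$, we embed a chain by setting $g(\sum_iu_iv_i,w)=\bar g(u,w)$, and $g=+\infty$ off this subspace.

\begin{lemma}\label{lem:resist}
Take an admissible family and let $N-M\ge n+KM+1$. Fix and disclose the $v_i$ that precede the first free index. For every deterministic algorithm with at most $KM$ proximal calls, there is an embedded member on which the output is orthogonal to $(v_n,0)$.
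\end{lemma}
\begin{proof}
Pad the algorithm to exactly $KM$ calls, and match the calls to the free indices in order. Suppose the current call is matched to $i=k+1$, in block $j$. Choose those of $v_1,\dots,v_{k+1}$ that are still undefined so that the system remains orthonormal and each new $(v_l,0)$ is orthogonal to all queries so far, including the current one. Later vectors will be chosen in the same way. In chain coordinates the query therefore has $(z_u)_l=0$ for all $l>k$.

The prices $P_0,\dots,P_k$ are already fixed, so $\lambda^{(k)}$ is determined. Among the coordinates not yet used in block $j$, let $p(i)$ maximize $|\lambda^{(k)}_p-o^j_p|$. Choose its sign so that $a_i(\lambda^{(k)})\le0$. This fixes $P_{k+1}$. Answer with the embedding of $x^{(k+1)}$ and its value.

However the construction is completed, the hypothesis of (b) holds at $\lambda^{(k)}$. By Lemma \ref{lem:chain}, this answer is the true answer for the final instance. After the last call, choose the remaining vectors, which include $v_n$, orthogonal to the output as well. The dimension bound allows all these choices.
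\end{proof}

It remains to find families in which no nearly feasible point with $u_n=0$ is nearly stationary. The next two lemmas give one family for each term of the lower bound. Their proofs are in the Appendix. In both, the constraint is $w=0$.

\begin{lemma}\label{lem:nonconvex}
For $K\ge1$ and $f(u,w)=-8\norm u^2$, there is an admissible family with $n=K(M+2)$ and the following properties. A common feasible start, supported before the first free index, has gap at most $10K$. If $u_n=0$ and $\norm w\le1/(375000M^2)$, then $\Psi>\frac14$ for every multiplier.
\end{lemma}

\begin{lemma}\label{lem:convex}
For $K\ge1$ and $f=0$, there is an admissible family with $n=KM+1$ and the following properties. The origin is feasible and has gap at most $2$. If $u_n=0$ and $\norm w\le2^{-24K}/M^2$, then $\Psi>1$ for every multiplier.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose first that $K=\lfloor T/2560\rfloor$. Embed the family of Lemma \ref{lem:nonconvex} with $f(x',w)=-8\norm{x'}^2$ on $\R^{N-M}\times\R^M$. This $f$ does not depend on the $v_i$. Multiply lengths by $64\epsilon/L$ and function values by $256\epsilon^2/L$. Then $f$ is $L$-smooth and the gap is at most $2560K\epsilon^2/L\le\Delta$. The threshold $\frac14$ becomes $\epsilon$, and the feasibility threshold is at least $\epsilon/(6000LM^2)\ge\delta$.

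Otherwise, embed the family of Lemma \ref{lem:convex}. Multiply lengths by $\epsilon/L$ and function values by $\epsilon^2/L$. The gap is at most $\Delta$, the threshold $1$ becomes $\epsilon$, and the feasibility threshold is at least $\delta$ by the choice of $K$.

Rescaling only reparametrizes the proximal oracle. In both cases $n+KM+1\le5KM\le N-M$, so Lemma \ref{lem:resist} applies. The output is either outside $\operatorname{dom}g$, where $\Psi=\infty$, or has $u_n=0$. Embedding does not change $\Psi$ on $\operatorname{dom}g$, so the output is not $(\epsilon,\delta)$-stationary.
\end{proof}

\begin{corollary}
Let $T\ge2560$, $1\le M\le \mathrm e^T$, $\delta\le\epsilon/(6000LM^2)$ and $N\ge6KM$. In the noiseless case, the optimal worst-case number of proximal calls of a deterministic algorithm for \eqref{problem} under A3 is
\[
\Theta\Big(M\Big[\frac{L\Delta}{\epsilon^2}+\log\frac\epsilon{L\delta}\Big]\Big).
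\]
\end{corollary}
\begin{proof}
Combine Theorems \ref{thm:upper} and \ref{thm:lower}, using $\log\frac{\epsilon}{L\delta}\le\log\frac\epsilon{LM^2\delta}+2T$.
\end{proof}

The noiseless count of function values is also optimal in high dimension. Xia and Yuan \cite{XY} show that finding $\norm{\nabla f}\le\epsilon$ on $\R^d$ takes $\Omega(dT)$ exact values, even with randomization, when $T\ge C$ and $d\ge CT\log(2+T)$ for an absolute constant $C$. Apply this with $g=0$ and $d=N-M\ge N/2$.

The lower bound also applies to the single-tolerance criterion $\norm{Ax-b}\le\epsilon$ when the matrix is scaled to $A=6000LM^2[\,0\ \ I_M\,]$. We have not determined the optimal dependence on $M$ for randomized algorithms, or for normalized $A$ and $\delta$ of order $\epsilon/L$. Theorem \ref{thm:upper} remains an upper bound in both cases.

\begin{thebibliography}{99}\small
\bibitem{KW} E.~Kazemi and L.~Wang, A proximal zeroth-order algorithm for nonconvex nonsmooth problems, arXiv preprint, October 2018.
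\bibitem{HH} D.~Hajinezhad and M.~Hong, Perturbed proximal primal-dual algorithm for nonconvex nonsmooth optimization, \emph{Math. Program.} 176, 2019.
\bibitem{KMM} W.~Kong, J.~G. Melo and R.~D.~C. Monteiro, Complexity of a quadratic penalty accelerated inexact proximal point method for solving linearly constrained nonconvex composite programs, \emph{SIAM J. Optim.} 29, 2019.
\bibitem{LX} Z.~Li and Y.~Xu, Augmented Lagrangian-based first-order methods for convex-constrained programs with weakly convex objective, \emph{INFORMS J. Optim.} 3, 2021.
\bibitem{ZL} J.~Zhang and Z.-Q. Luo, A global dual error bound and its application to the analysis of linearly constrained nonconvex optimization, \emph{SIAM J. Optim.} 32, 2022.
\bibitem{Xu} Y.~Xu, First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems, arXiv:2010.02282.
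\bibitem{ZLLX} S.~Zuo, Q.~Lin, W.~Liu and Y.~Xu, First-order smoothed exact-penalty methods for equality-constrained regularized nonconvex optimization, arXiv:2611.19887.
\bibitem{FG} I.~Fomin and A.~V. Gasnikov, Saddle-point problems with a low-dimensional block do not need accurate inner solves, arXiv:2609.32441.
\bibitem{HMT} H.~Hamaguchi, N.~Marumo and A.~Takeda, The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness, arXiv:2612.32206.
\bibitem{OX} Y.~Ouyang and Y.~Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, \emph{Math. Program.} 185, 2021.
\bibitem{LLX} W.~Liu, Q.~Lin and Y.~Xu, Lower complexity bounds of first-order methods for affinely constrained composite non-convex problems, preprint, 2025.
\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
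\bibitem{XY} Y.~Xia and X.-T. Yuan, On global joint lower bounds in zeroth-order nonconvex optimization, arXiv:2610.19652.
\bibitem{GL} S.~Ghadimi and G.~Lan, Stochastic first- and zeroth-order methods for nonconvex stochastic programming, \emph{SIAM J. Optim.} 23, 2013.
\bibitem{Levin} A.~Yu. Levin, On an algorithm for the minimization of convex functions, \emph{Soviet Math. Dokl.} 6, 1965.
\bibitem{Newman} D.~J. Newman, Location of the maximum on unimodal surfaces, \emph{J. ACM} 12, 1965.
\bibitem{NR} H.~Narayanan and A.~Rakhlin, Efficient sampling from time-varying log-concave distributions, \emph{J. Mach. Learn. Res.} 18, 2017.
\bibitem{BV} D.~Bertsimas and S.~Vempala, Solving convex programs by random walks, \emph{J. ACM} 51, 2004.
\bibitem{Gr} B.~Gr\"unbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, \emph{Pacific J. Math.} 10, 1960.
\bibitem{WS} B.~Woodworth and N.~Srebro, Tight complexity bounds for optimizing composite objectives, \emph{NeurIPS}, 2016.
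\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder and A.~Sidford, Lower bounds for finding stationary points I, \emph{Math. Program.} 184, 2020.
\end{thebibliography}

\section*{Appendix}
\setcounter{subsection}{0}
Both proofs use the following consequence of convexity. If $x\in\operatorname{dom}\bar g$ and $x'$ has the same $w$-component as $x$, then for every multiplier $\lambda$,
\begin{equation}\label{test}
\ip{\nabla f(x)}{x'-x}+\bar g(x')-\bar g(x)\ge-\Psi(x,\lambda)\norm{x'-x}.
\end{equation}

\subsection{Proof of Lemma \ref{lem:nonconvex}}
Divide $0,\dots,n-1$ into $K$ consecutive segments of length $M+2$. Segment $j$ consists of a gate, one \emph{base} index, and the $M$ free indices of block $j$, in that order. Put $o^j=0$ and $\tau=1/(4M)$. The prices in segment $j$ are
\[
\tfrac32j\ \ \text{(gate)},\qquad \tfrac32j+2\ \ \text{(base)},\qquad
\tfrac32j+1+l\tau+a_i(\lambda)\ \ \text{($l$th free index $i$)},
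\]
and $P_n=\frac32K$. The indices $j(M+2)$, $1\le j\le K$, have scale $1$. All others have scale $\zeta=1/(32\sqrt{M+1})$.

\emph{Admissibility.} Condition (a) is immediate. Within a block, (b) follows from the offsets $l\tau$. If $a_i(\lambda)\le0$, then $P_i(\lambda)\le\frac32j+\frac54$. All prices beyond segment $j$ are at least $\frac32j+\frac32$, and $\tau\le\frac14$. This proves (b).

\emph{Gap.} Start from $\pi_0=\pi_1=\frac12$ and $w=0$, where $\bar g=1$ and $f\le0$. Taking $\lambda=0$ in \eqref{chain} shows that $\bar g\ge0$. On $Y$ we have $f\ge-8K(1+2^{-10})\ge-9K$. The gap is therefore at most $10K$.

\emph{Nonstationarity.} Let $x=(u,w)\in\operatorname{dom}\bar g$ satisfy the hypotheses. Then $\norm w_1/\theta\le\frac1{128}$. Put $t_j=y_{j(M+2)}$, so that $1=t_0\ge t_1\ge\dots\ge t_K=0$, and define
\[
H(t):=\frac32\sum_{j=1}^Kt_j+2\sum_{j=0}^{K-1}\big(t_j-t_{j+1}-\tfrac12\big)_+ .
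\]
Segment $j$ has mass $t_j-t_{j+1}$, and at most one segment has mass above $\frac12$. In \eqref{chain}, take $\lambda=s^j$ for a segment $j$ of largest mass. All its indices except the gate then have price at least $\frac32j+2$, and the gate carries at most $\frac12$. Every price in any segment $j'$ is at least $\frac32j'$. Hence
\begin{equation}\label{below}
\bar g(x)\ge H(t)-\tfrac1{128}.
\end{equation}

Let $j_0\ge1$ be the first index with $t_{j_0}<\frac14$. Define
\[
t'_j=1\ \ (j<j_0),\qquad t'_{j_0}=t_{j_0}+\tfrac14,\qquad t'_j=t_j\ \ (j>j_0),
\]
and put $D=\norm{t'-t}_1\ge\frac14$. Raising a coordinate $1\le j<j_0$ increases $H$ at rate at most $\frac72$, while $16t_j\ge4$. After these coordinates are raised, coordinate $j_0-1$ equals $1$. Coordinate $j_0$ stays below $\frac12$, so raising it changes $H$ at rate $\frac32-2$. Therefore
\begin{equation}\label{Hdrop}
H(t')-H(t)-16\ip t{t'-t}\le-D/2 .
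\end{equation}

Build $x'=(u',w)$ by giving segment $j$ the mass $t'_j-t'_{j+1}$, with as much as allowed on its gate and the rest on its base. Put mass $t'_K$ on index $n$. Only constant prices are used, so
\begin{equation}\label{above}
\bar g(x')\le H(t')+\tfrac1{128}.
\end{equation}
Each of the $M+1$ indices of scale $\zeta$ in segment $j$ satisfies
\[
y_i-y_i'\le t_j-t_{j+1},\qquad |y_i-y_i'|\le t'_j-t_{j+1}.
\]
Since $(M+1)\zeta^2=2^{-10}$, the indices of scale $\zeta$ contribute at most $16\cdot2^{-10}=\frac1{64}$ in total to $\ip{\nabla f(x)}{x'-x}$. Also
\[
\norm{x'-x}\le D+\tfrac1{32}(1+D)\le\tfrac{37}{32}D .
\]
By \eqref{below}--\eqref{above}, the left side of \eqref{test} is at most $-\frac D2+\frac1{32}\le-\frac38D$. Thus $\Psi\ge\frac{12}{37}>\frac14$.\qed

\subsection{Proof of Lemma \ref{lem:convex}}
There are no gates, and the indices $1,\dots,KM$ are free. Put $\chi=64^{-K}$ and $\tau=\chi/n$, and give every index the scale $\zeta=\chi/\sqrt n$. Let $o^0=0$ and $o^{j+1}=o^j+\frac12\,4^{-j}s^j$. Then
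\begin{equation}\label{centers}
\norm{o^{j'}-o^j}_\infty\le\tfrac23\,4^{-j}\qquad(j'\ge j).
\end{equation}
Set $P_0=1$ and $P_i=i\tau+\tilde P_i$ for $i\ge1$. Here $\tilde P_n=0$, and for $i$ in block $j$,
\[
\tilde P_i(\lambda):=-\tfrac17\,64^{-j}+16^{-j}\min\big\{a_i(\lambda),\ 4^{-j}-\norm{\lambda-o^j}_\infty\big\}.
\]

\emph{Admissibility.} All prices are concave and $1$-Lipschitz, with values in $[-2,2]$ on $\mathcal C$. This gives (a). For (b) it suffices to show $\tilde P_{i'}(\lambda)\ge\tilde P_i(\lambda)$ for $i'>i$, which is clear within a block. Put $\varrho=(\norm{\lambda-o^j}_\infty-4^{-j})_+$. Since $a_i(\lambda)\le0$,
\[
\tilde P_i(\lambda)\le-\tfrac17\,64^{-j}-16^{-j}\varrho\le\tilde P_n .
\]
If $i'$ lies in a block $j'>j$, then $\norm{\lambda-o^{j'}}_\infty\le\varrho+2\cdot4^{-j}$ by \eqref{centers}. Since $\frac1{448}+\frac18\le\frac17$,
\[
\tilde P_{i'}(\lambda)\ge-\tfrac17\,64^{-j-1}-16^{-j-1}(\varrho+2\cdot4^{-j})\ge-\tfrac17\,64^{-j}-16^{-j}\varrho .
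\]
This proves (b).

\emph{Gap.} We have $\bar g(0,0)=1$, and $\bar g\ge\min_iP_i(0)\ge-\frac17-\frac23>-1$.

\emph{Nonstationarity.} Let $x=(u,w)\in\operatorname{dom}\bar g$ satisfy the hypotheses. We have $\theta=\chi^2/(16n^{3/2})$, $n\le2KM$ and $16(2K)^{3/2}\le64^K$. The bound on $\norm w$ therefore implies $\norm w_1/\theta\le\chi$.

By \eqref{centers}, $o^K\in\mathcal C$ and $\norm{o^K-o^{j+1}}_\infty\le\frac16\,4^{-j}$. At $\lambda=o^K$, both entries of the minimum in block $j$ are thus at least $\frac13\,4^{-j}$. Hence
\[
P_i(o^K)\ge\tfrac4{21}\,64^{-j}\ge12\chi
\]
at every free index, and also $P_0\ge12\chi$. Since $\pi_n=0$, it follows that $\bar g(x)\ge11\chi$.

Let $x'=(u',w)$ put all the mass on index $n$. Then $\bar g(x')\le2\chi$ and $\norm{x'-x}\le\zeta\sqrt n=\chi$. By \eqref{test}, $\Psi\ge9>1$.\qed

\end{document}
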